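# Shape of the mobilization boundary in threshold models for social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold model of Garulli and Giannitrapani is studied with one radical agent on an arbitrary finite connected undirected graph. Let $\tau_c(\beta)$ be the critical initial threshold below which all agents become active, as a function of the self-confidence $\beta$. For the star graph this curve can have infinitely many corners, and it has been described as fractal. This paper asks how irregular it can be in general. On every graph it is piecewise rational away from finitely many algebraic values of $\beta$. On a compact range of $\beta$, its largest possible slope with at most $n$ agents has order exactly $\sqrt{\log n}$. Over all graphs, the supremum of the factor by which a vanishingly small change of $\beta$ can move it is exactly $(\beta+2)/(\beta+1)$. Conversely, on a compact range of $\beta$, every sufficiently small positive continuous function that stays within this factor of its minimum is a uniform limit of such curves.

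## I. Introduction

Whether a committed individual can draw a whole population into action depends both on the network and on how readily people revise their attitudes. A model of this process is usually summarized by a phase diagram. How far the diagram can be trusted depends on how its boundaries react to parameters that are only roughly known.

Threshold models go back to [2]. Their limiting behavior on undirected graphs with fixed thresholds is described in [3], [4]. Thresholds that adapt to past actions are treated in [5], and robust cascades driven by private opinions in [6]. In [7], [8], the thresholds themselves are averaged over the network by the DeGroot rule [9].

The closest work is [1], where a self-confidence parameter $\beta$ is added to this last model and phase diagrams are derived for complete, star and ring graphs. For the star with weighted activity levels, the boundary of the region of full mobilization changes slope infinitely often near $\beta=1$. The authors of [1] call this boundary fractal, and report similar spikes in simulations on an ego network with several radicals. This raises a question that does not appear to have been studied: *which curves can be mobilization boundaries?*

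The question is addressed here for one radical agent, for all finite connected undirected graphs, and for both decision mechanisms of [1]. There are four results. In the second and third, $\beta$ ranges over a compact subinterval of $(0,\infty)$.

1. On each graph, corners can accumulate only at finitely many values of $\beta$, all algebraic.
2. The slope is $O(\sqrt{\log n})$, and this order is attained. If the radical is adjacent to everyone, the slope is bounded independently of $n$.
3. Any positive continuous function $f\le\min\{1,\beta\}/(\beta+4)$ with $f(\beta)\le\frac{\beta+2}{\beta+1}\min f$ is a uniform limit of boundaries.
4. The factor $\frac{\beta+2}{\beta+1}$ is exactly the height of the tallest cliff that boundaries can develop at $\beta$.

Thus no finite network has a fractal boundary in the sense of dimension, but large networks can imitate a suitably rescaled copy of any continuous curve.

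The upper bound on the slope uses the Liskevich–Perelmuter theorem [10], [11]. The closest work on the hitting times involved is [12]. It bounds the probability of a first visit at time $t$ by $4e\log n/t$, and gives graphs on which this probability has order at least $\sqrt{\log n}/t$. The use of a descent through a tree as a clock is borrowed from the literature on cutoff, e.g. [13].

Section II sets up the model. Sections III–VI prove the four results in the order above, and Section VII lists some remaining questions.

## II. Problem formulation

Let $\mathcal G$ be a connected simple undirected graph on the agents $1,\dots,n$, with $n\ge2$, adjacency matrix $A$ and degrees $d_i$. For $\beta>0$ set
$$\mu_i=d_i+\beta,\qquad M=\operatorname{diag}(\mu_i),\qquad F=M^{-1}(A+\beta I).$$
The thresholds $\theta(t)$ and the actions $a(t)\in\{0,1\}^n$ evolve for $t\ge1$ by
$$\theta(t)=F\theta(t-1),\qquad a_i(t)=1\iff (Ga(t-1))_i\ge\theta_i(t).\tag{1}$$
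In the *weighted activity level* (WAL) setting, $G=F$. In the *uniform activity level* (UAL) setting, $G$ is the matrix $F$ evaluated at $\beta=1$. Agent 1 is the radical: $a(0)=e_1$ and $\theta(0)=\tau(\mathbf 1-e_1)$, with $0<\tau<1$.

The profile $\mathbf 1$ is absorbing, and the network is said to be *mobilized* if it reaches this profile. The *mobilization boundary* is
$$\tau_c(\beta)=\sup\{\tau\in(0,1):\text{ the network is mobilized}\}.$$

All results hold in both settings. Throughout, $\mathcal I\subset(0,\infty)$ is a compact interval of positive length containing the values of $\beta$ under consideration. The letters $C,c$ denote positive constants that depend only on $\mathcal I$ and may change from line to line.

Let $u(t)=F^te_1$. Then $u_i(t)$ is the probability that the random walk with transition matrix $F$, started at $i$, is at the radical at time $t$. For $t\ge1$ it is an average of entries of the first column of $F$, so
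$$\theta_i(t)=\tau(1-u_i(t)),\qquad 1-u_i(t)\ge\frac{\min\{1,\beta\}}{1+\beta}.\tag{2}$$
The matrix $F$ is primitive, and it is self-adjoint for $\langle x,y\rangle=\sum_i\mu_ix_i\bar y_i$. Hence $u_i(t)\to\bar u:=\mu_1/\sum_j\mu_j$, locally uniformly in $\beta$.

The finitely many rational functions $p(\beta)=(Gb)_i$, with $b\in\{0,1\}^n$, will be called *levels*. Each level is either identically zero, or positive with $|\partial_\beta\log p|\le1/\beta$.

**Lemma 1.** *The network is mobilized for every $\tau<\tau_c(\beta)$, and*
$$\tau_c=\sup_b\ \min\Big\{1,\ \min_{t\ge1,\ i:\,b_i(t)=1}\frac{(Gb(t-1))_i}{1-u_i(t)}\Big\},\tag{3}$$
*where $b$ ranges over the finite sequences of binary vectors that start at $e_1$ and end at $\mathbf 1$. The function $\tau_c$ is positive and continuous.*

*Proof.* If $\tau$ is at most the minimum in (3), then $a(t)\ge b(t)$ by induction. Conversely, for a mobilized network one can take $b=a$. Positivity follows by taking for $b(t)$ the indicator of the ball of radius $t$ around the radical. Locally uniform convergence makes the family $\{u_i(t)\}$ equicontinuous in $\beta$, so continuity follows from (2) and (3). ∎

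## III. Corners of the boundary

The time needed for mobilization is unbounded, so (3) involves infinitely many rational functions. Nevertheless, near all but finitely many points, finitely many rational functions describe the boundary.

**Theorem 1.** *For every graph $\mathcal G$ there is a finite set $Z$ of algebraic numbers such that, on each compact interval in $(0,\infty)\setminus Z$, the boundary $\tau_c$ consists of finitely many arcs of rational functions.*

*Proof.* For each agent $i$ and parity $e\in\{0,1\}$, write
$$u_i(2s+e)-\bar u=\sum_k c_{iek}(\beta)\,\nu_k(\beta)^s,\qquad s\ge1,$$
where $\nu_1>\nu_2>\cdots$ are the distinct eigenvalues of $F^2$ in $(0,1)$. These data are semialgebraic functions of $\beta$ defined over $\mathbb Q$. Hence [14] there is a finite set $Z$ of algebraic numbers such that, on each component of its complement:

- the number of the $\nu_k$ is constant, and all $\nu_k$ and $c_{iek}$ are continuous;
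- each $c_{iek}$ has constant sign, possibly zero;
- distinct levels take distinct values.

Fix $\beta_0\notin Z$. The first nonzero term of each sum dominates the others, uniformly near $\beta_0$. So there is an even $t_0$ such that, for $t\ge t_0$ and $\beta$ near $\beta_0$, the sign of $u_i(t)-\bar u$ depends only on $i$ and the parity of $t$.

Restrict $(\beta,\tau)$ to a small neighborhood $\mathcal U$ of $(\beta_0,\tau_c(\beta_0))$. At the center of $\mathcal U$, at most one level $p_0$ equals the limiting threshold $\tau(1-\bar u)$. After enlarging $t_0$, every test $p\ge\theta_i(t)$ with $p\ne p_0$ has a fixed result for $t\ge t_0$, throughout $\mathcal U$. If there is no such $p_0$, mobilization therefore depends only on $a(t_0)$. Otherwise, the remaining test reads
$$\tau(u_i(t)-\bar u)\ge\eta,\qquad \eta:=\tau(1-\bar u)-p_0.\tag{4}$$

We show that for $\eta\ne0$ mobilization depends only on $a(t_0)$ and the sign of $\eta$. Define two monotone two-step update maps $\Phi_1,\Phi_2$, acting from even times, by replacing (4) as follows.

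- If $\eta>0$, the test succeeds in $\Phi_1$ when $u_i(t)>\bar u$, and never succeeds in $\Phi_2$.
- If $\eta<0$, the test succeeds in $\Phi_1$ when $u_i(t)\ge\bar u$, and always succeeds in $\Phi_2$.

These maps depend only on the sign of $\eta$. From time $t_0$ on, the true two-step map lies between them, and it eventually equals $\Phi_2$.

Let $K=(2^n)!$, so that $\Phi^{jK}=\Phi^K$ for every self-map $\Phi$ of $\{0,1\}^n$ and every $j\ge1$. Since $\eta$ vanishes at the center of $\mathcal U$, we can shrink $\mathcal U$ so that the first $K$ true two-step maps after $t_0$ equal $\Phi_1$. For all large $j$, the state $a(t_0+2(j+1)K)$ then lies between
$$\Phi_2^{jK}\Phi_1^K\,a(t_0)\qquad\text{and}\qquad\Phi_2^K\Phi_1^{jK}\,a(t_0).$$
Both are equal to $\Phi_2^K\Phi_1^K\,a(t_0)$, which proves the claim.

Consequently, as $\tau$ varies within $\mathcal U$, the outcome can change only at one of the finitely many values $p/(1-\bar u)$ or $p/(1-u_i(t))$, with $p$ a level and $1\le t\le t_0$. Near $\beta_0$, the function $\tau_c$ is thus a continuous selection from these rational functions and the constant 1. Distinct rational functions agree at only finitely many points, and compactness completes the proof. ∎

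The star of [1] shows that $Z$ cannot be dispensed with. In the WAL setting its corners accumulate at $\beta=1$, where the levels $1/(1+\beta)$ and $\beta/(1+\beta)$ cross.

## IV. Slope of the boundary

By (3), it suffices to bound $\partial_\beta u_i(t)$ uniformly in $i$ and $t$. The walk will be split at the time $T$ of its first visit to the radical.

### A. After the first visit

Put $r(t)=u_1(t)$ for $t\ge0$, and $r(t)=0$ for $t<0$. By self-adjointness,
$$r(t)=\sum_\lambda w_\lambda\lambda^t\quad(t\ge0),\qquad w_\lambda\ge0,\quad\sum_\lambda w_\lambda=1,\tag{5}$$
where $\lambda\in(-1,1]$ runs over the eigenvalues of $F$.

**Lemma 2.** *For every graph and every $t$, $|\partial_\beta r(t)|\le C$.*

*Proof.* Let $t\ge1$ and $H=\beta M^{-1}$. Differentiating $MF=A+\beta I$ gives $\beta\partial_\beta F=H(I-F)$. With $R_z=(zI-F)^{-1}$,
$$\beta\partial_\beta F^t=\frac1{2\pi\mathrm i}\oint z^tR_zH(I-F)R_z\,dz.$$
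Since $\langle x,(I+F-2H)x\rangle=\sum_{\text{edges }ij}|x_i+x_j|^2$, we have $0\le H\le B^2$, where $B=((I+F)/2)^{1/2}$. Hence, in the operator norm of $\ell^2(\mu)$,
$$\|R_zH(I-F)R_z\|\le\|BR_z\|\,\|B(I-F)R_z\|.\tag{6}$$

Integrate over the rhombus $z=\pm(1+1/t)(1-s)\pm\mathrm is/2$, $0\le s\le1$, on which $|z|^t\le e^{1-ts/2}$. Let $\lambda\in[-1,1]$.

On the right half, $|z-(1+1/t)|\le5|\operatorname{Im}z|\le5|z-\lambda|$, so $6|z-\lambda|\ge1-\lambda+1/t$. The two factors in (6) are then at most $6t$ and $6$. On the left half, likewise, $6|z-\lambda|\ge1+\lambda+1/t$, and the factors are at most $3\sqrt t$ and $6\sqrt t$.

Therefore $\|\beta\partial_\beta F^t\|\le Ct\int_0^1e^{-ts/2}ds\le C$. A diagonal entry is bounded by the operator norm. ∎

### B. Before the first visit

Start the walk at $i\ne1$. Its *route* $\gamma=(x_0,\dots,x_L)$ is its trajectory up to time $T$, with the steps on which it stays in place deleted. The route is a simple random walk path, so its law does not depend on $\beta$.

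Given $\gamma$, one has $T=L+\sum_{k<L}Y_k$, where the $Y_k$ are independent geometric variables on $\{0,1,\dots\}$ with means $y_k=\beta/d_{x_k}$. Set
$$S=\sum_{k<L}y_k,\qquad m=L+S,\qquad\sigma=\sqrt{1+S}\le\sqrt m.$$
Let $P_\gamma$ be the conditional law of $T$. Let $q_\gamma$ be the conditional law of $T+Y'$, where $Y'$ is an independent copy of $Y_k$ and the index $k$ is drawn with probability $y_k/S$. Write $\nabla q(s)=q(s)-q(s-1)$, and let $*$ denote convolution on $\mathbb Z$. The Markov property gives
$$u_i(t)=\mathbb E\,U_\gamma(t),\qquad U_\gamma=P_\gamma*r.\tag{7}$$
Only the finitely many routes with $L\le t$ contribute to this expectation.

**Lemma 3.** *One has $\beta\partial_\beta P_\gamma=-S\nabla q_\gamma$. Moreover, for $q\in\{P_\gamma,q_\gamma\}$ and $l=0,1,2$,*
$$|\nabla^lq(s)|\le\frac{C\sigma^{-1-l}}{1+(s-m)^2/\sigma^2},\qquad\text{and hence}\qquad\|\nabla^lq\|_1\le C\sigma^{-l}.\tag{8}$$

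*Proof.* A geometric variable of mean $y$ has characteristic function $\varphi_y(\omega)=(1+y(1-e^{\mathrm i\omega}))^{-1}$. The identity follows from $y\partial_y\varphi_y=-y(1-e^{\mathrm i\omega})\varphi_y^2$.

Given $\gamma$, the variable $T-m$ has characteristic function $e^\psi$, where $\psi=\sum_k(\log\varphi_{y_k}-\mathrm i\omega y_k)$. We have $|\varphi_y|^{-2}=1+4y(1+y)\sin^2(\omega/2)$ and $y_k\le\beta$. So, for $|\omega|\le\pi$,
$$\operatorname{Re}\psi\le-cS\omega^2,\qquad\psi'(0)=0,\qquad|\psi''|\le\sum_k(y_k+y_k^2)\le CS.$$

The function $\chi(\omega)=\sum_s\nabla^lq(s)e^{\mathrm i\omega(s-m)}$ equals $(1-e^{\mathrm i\omega})^le^\psi$ when $q=P_\gamma$. When $q=q_\gamma$ it has as an extra factor the characteristic function of $Y'$, whose first two derivatives are bounded by $C$. In both cases,
$$|\chi^{(k)}(\omega)|\le C\sigma^{k-l}e^{-c\sigma^2\omega^2},\qquad k=0,2.$$
Fourier inversion gives $|s-m|^k|\nabla^lq(s)|\le C\sigma^{k-l-1}$ for $k=0,2$, which is (8). ∎

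**Lemma 4.** *For every integer $j\ge1$, $\ \Pr(j\le\sqrt m<j+1)\le C\sqrt{\log n}/j$.*

*Proof.* The following theorem is used ([10]; see also [11, Theorem 1]). A symmetric sub-Markovian semigroup extends, for $1<p<\infty$, to an analytic semigroup of contractions on $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$.

Let $Q$ be $F$ with its first row and column deleted. Let $\tilde T$ be the hitting time of the radical for the continuous-time walk with generator $F-I$. Then $\Pr(\tilde T>x)=\zeta(x)$, where $\zeta(z)=(e^{-z(I-Q)}\mathbf 1)_i$.

Take $p=2+2\log n$. In the above sector,
$$|\zeta(z)|\le\Big(\sum_k\mu_k/\mu_i\Big)^{1/p}\le n^{2/p}\le e.$$
The sector contains the disc of radius $x/\sqrt p$ around each $x>0$. By Cauchy's estimate, the density of $\tilde T$ at $x$ is at most $e\sqrt p/x$.

Given the route, $\tilde T$ is a sum of independent exponential variables with means $1+y_k$. It therefore has mean $m$ and variance at most $(1+\beta)m$. If $j\le\sqrt m<j+1$, Chebyshev's inequality gives $|\tilde T-j^2|\le C_1j$ with conditional probability at least $1/2$, for some $C_1=C_1(\mathcal I)$. For $j\ge2C_1$ the claim follows from the density bound. For smaller $j$ it is trivial. ∎

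**Theorem 2.** *For every graph with $n$ agents and all $\beta,\beta'\in\mathcal I$,*
$$|\log\tau_c(\beta)-\log\tau_c(\beta')|\le C\sqrt{\log n}\;|\beta-\beta'|.$$
*If the radical is adjacent to all the other agents, the factor $\sqrt{\log n}$ can be omitted.*

*Proof.* Split (5) as $r=r_++r_-$, according to whether $\lambda\ge0$ or $\lambda<0$. Then $\|\nabla r_+\|_1\le2$, and the partial sums of $r_-$ lie in $[0,1]$. By Lemma 3,
$$\beta\partial_\beta U_\gamma=P_\gamma*\beta\partial_\beta r-S\,\nabla q_\gamma*r_--S\,q_\gamma*\nabla r_+.$$
The first term is bounded by Lemma 2. After summation by parts, the second is at most $S\|\nabla^2q_\gamma\|_1\le C$ in absolute value. Hence
$$|\partial_\beta U_\gamma(t)|\le C(1+S),\qquad|\partial_\beta u_i(t)|\le C+C\sup_{s\ge0}\mathbb E[Sq_\gamma(s)].\tag{9}$$

By (8), together with $\sigma^2\le m$ and $|s-m|\ge\sqrt m\,|\sqrt s-\sqrt m|$,
$$Sq_\gamma(s)\le\frac{C\sigma^3}{\sigma^2+(s-m)^2}\le\frac{C\sqrt m}{1+(\sqrt s-\sqrt m)^2}.$$
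Lemma 4 now gives
$$\mathbb E[Sq_\gamma(s)]\le C\sqrt{\log n}\sum_{j\ge1}\frac1{1+(\sqrt s-j)^2}\le C\sqrt{\log n}.$$
Thus $|\partial_\beta u_i(t)|\le C\sqrt{\log n}$, the case $i=1$ being Lemma 2. The first claim follows from (2), (3) and the bound on the logarithmic derivatives of the levels.

If the radical is adjacent to everyone, a route at $x_k$ ends on its next move with probability $1/d_{x_k}$. Hence $\mathbb ES=\beta\sum_k\Pr(L=k+1)=\beta$, and the first bound in (9) suffices. ∎

Since $\tau_c\le1$, the same bounds hold for $\tau_c$ itself. In particular, every boundary has finite length over $\mathcal I$, even where its corners accumulate.

## V. Realizable shapes

Define
$$\kappa(\beta)=\frac{\beta+2}{\beta+1}=\Big(1-\frac1{2+\beta}\Big)^{-1},\qquad\bar\tau(\beta)=\frac{\min\{1,\beta\}}{\beta+4}.$$
The factor $\kappa$ arises because a distant radical can lower a threshold by at most about the fraction $1/(2+\beta)$.

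**Lemma 5.** *For each $\varepsilon>0$ there is $K=K(\mathcal I,\varepsilon)\ge1$ such that, on any graph with $n\ge K$, every route with $S\ge K$ satisfies $U_\gamma(t)\le\frac1{2+\beta}+\varepsilon$ for all $t$.*

*Proof.* For $k\ge1$ let $v=(u(k)+u(k+1))/2\ge0$. Reversibility and the spectral theorem give
$$\sum_j\mu_jv_j=\mu_1,\qquad\sum_{\text{edges }ij}(v_i-v_j)^2\le\mu_1\max_{|\lambda|\le1}\frac{(1-\lambda)(1+\lambda)^2\lambda^{2k}}4\le\frac{\mu_1}k.$$
By the Cauchy–Schwarz inequality, the sum of $v_j$ over the neighbors of the radical is at least $d_1v_1-\mu_1/\sqrt k$. Since $\mu_j\ge1+\beta$, it follows that
$$v_1\le\frac{1+(1+\beta)/\sqrt k}{1+(1+\beta)d_1/\mu_1}.$$

Next take a connected set of $l\le n$ agents containing the radical. On this set $v_j\ge v_1-\sqrt{l\mu_1/k}$, so
$$v_1\le\mu_1/l+\sqrt{l\mu_1/k}.$$

Use the first bound when $d_1$ exceeds a large constant, and the second, with a large fixed $l$, otherwise. This gives $v_1\le\frac1{2+\beta}+\frac\varepsilon2$ whenever $k,n\ge k_0(\mathcal I,\varepsilon)$.

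Finally, write $r=\tilde r+\frac12\nabla r$, where $\tilde r(k)=(r(k-1)+r(k))/2$. Then
$$U_\gamma(t)\le\frac1{2+\beta}+\frac\varepsilon2+(k_0+1)\max_sP_\gamma(s)+\frac12\|\nabla P_\gamma\|_1.$$
By (8), the last two terms total at most $Ck_0/\sigma$, which is below $\varepsilon/2$ for large $S$. ∎

### A. The graph

Let $f:\mathcal I\to(0,1)$ be continuous, with
$$f(\beta)\le\bar\tau(\beta),\qquad f(\beta)\le\kappa(\beta)\min_{\mathcal I}f\qquad\text{for all }\beta\in\mathcal I.\tag{10}$$

The idea is to let the radical's influence reach certain agents, called gates, as short pulses along many lines. The travel times depend on $\beta$. For each gate the pulses arrive together only near one prescribed value of $\beta$, and a single active gate mobilizes the network.

Fix a small $\varepsilon>0$ and an integer $N$ that is large in terms of $\mathcal I$, $\varepsilon$ and $\min f$. Set
$$J=\lceil1/\varepsilon\rceil,\qquad W=\lceil\sqrt N/\varepsilon\rceil,\qquad W'=2\lceil W/\varepsilon^2\rceil.$$
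Choose a set $\Xi\subset\mathcal I$ of at most $C\sqrt N$ points such that every point of $\mathcal I$ is within $N^{-1/2}$ of $\Xi$. For $\xi\in\Xi$ put $c_\xi=f(\xi)/\kappa(\xi)$, so that $\frac12\min f\le c_\xi\le\min f\le\frac15$.

Besides the radical, the graph has the following parts.

- **Gates and lines.** For each $\xi\in\Xi$ there is a gate $g_\xi$, joined to the roots of $J$ rooted trees, called its lines. In line $j$, the vertices at the first $h$ depths have two children and those at the next $h'$ depths have three, where
$$h=\Big\lceil\frac{jN}{J(3+\xi)}\Big\rceil,\qquad h'=\Big\lceil\frac{2(J-j)N}{J(4+\xi)}\Big\rceil.$$
Every leaf is joined to the radical. Let $\ell$ be the total number of leaves of all lines.
- **Fuse.** This is a path divided into consecutive blocks, one for each $\xi$. Block $\xi$ has $\lceil J/c_\xi\rceil-J$ vertices, all joined to $g_\xi$. So $g_\xi$ has degree $D_\xi=\lceil J/c_\xi\rceil$.
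- **Pendants and drains.** The radical is also joined to $\ell\lceil W/\varepsilon\rceil$ vertices of degree one, and to the roots of $\ell$ complete binary trees of depth $W'$, called drains.

Each line has depth between $cN$ and $N/2+2$, and $\log n\le CN$. All agents other than the radical and the gates have degree at most four.

The pendants and drains determine the height and the duration of a pulse.

**Lemma 6.** *On this graph, $r(k)\ge\frac1{2+\beta}-C\varepsilon$ for $W\le k\le3W$, and $r(k)\le C\varepsilon$ for all $k\ge W'$.*

*Proof.* At each step the walk leaves the set formed by the radical and its pendants with probability at most $2\varepsilon/W$. Up to time $3W$ it can therefore be coupled with the walk on a star with $d_1$ leaves, with failure probability at most $6\varepsilon$. The return probability on that star is $\rho+(1-\rho)\lambda^k$, where
$$\rho=\frac{d_1+\beta}{d_1(2+\beta)+\beta}\ge\frac1{2+\beta},\qquad\lambda=\frac\beta{1+\beta}-\frac{d_1}{d_1+\beta}.$$
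Since $|\lambda|\le1-c$, the first claim follows for large $N$.

From the radical, the walk enters a drain with probability $\ell/\mu_1\ge c\varepsilon/W$. By gambler's ruin, it then reaches the bottom before returning with probability at least $1/2$. For $0\le s\le W'$, the events "at the radical at time $s$, and not in the next $W'$ steps" are disjoint. Hence $\sum_{s\le W'}r(s)\le CW/\varepsilon$.

By (5), $r(k)\le r(s)$ whenever $s\le k$ and $s\ge0$ is even. So for $k\ge W'$ we get $r(k)\le CW/(\varepsilon W')\le C\varepsilon$. ∎

The lines determine the arrival times. For a fixed gate $g_\xi$, put
$$T_j=N\Big[\frac jJ\,\frac{3+\beta}{3+\xi}+\Big(1-\frac jJ\Big)\frac{4+\beta}{4+\xi}\Big],\qquad j=1,\dots,J.$$
Then
$$|T_j-N|\le\frac{N|\beta-\xi|}3,\qquad T_{j+1}-T_j=\frac{N(\beta-\xi)}{J(3+\xi)(4+\xi)}.\tag{11}$$

**Lemma 7.** *For the walk started at $g_\xi$ there are disjoint events $\Omega_1,\dots,\Omega_J$ such that $|T-T_j|\le W/2$ on $\Omega_j$. Each has probability at most $1/J$, and their union has probability at least $1-C\varepsilon$.*

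*Proof.* Let $h_0=\lceil\log_2(1/\varepsilon)\rceil$. For large $N$, every line has $h>h_0$. First run the walk until it either reaches depth $h_0$ in a line of $g_\xi$, or enters another block of the fuse.

An excursion from the gate does the former with probability at least $J/(2D_\xi)$. Each move from a vertex of the block returns to the gate with probability at least $1/3$. So an excursion does the latter with probability at most $2\sum_{k\ge1}(2/3)^k/D_\xi=4/D_\xi$. The first stage therefore ends in a line with probability at least $1-8/J$, and by symmetry all $J$ lines are equally likely.

The expected duration of this stage is bounded in terms of $\mathcal I$, $\varepsilon$ and $\min f$. For large $N$ it lasts at most $W/8$ steps with probability at least $1-\varepsilon$.

Suppose the walk is now in line $j$. Its depth is a birth-and-death chain, with the gate at depth $-1$ and the radical at depth $h+h'+1$. Except at the leaves, a move down is at least twice as likely as a move up. At the leaves the two are equally likely. By gambler's ruin, the gate is reached before the radical with probability at most $2^{1-h_0}\le2\varepsilon$. Up to this event, we may replace the chain by one in which the binary transition rule continues through all negative depths.

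In the modified chain, the passage times from depth $k$ to depth $k+1$ are independent. Their variances are at most $C$, because the drift is at least $c$ at every depth above the leaves. At a depth with $w$ downward neighbors, their means $t_k$ satisfy
$$w\,t_k=w+1+\beta+t_{k-1}.$$
Thus $t_k=3+\beta$ in the binary part, and $t_k$ converges geometrically to $(4+\beta)/2$ in the ternary part. The remaining time to the radical has mean within $Ch_0\le W/8$ of $T_j$, and variance at most $CN$. By Chebyshev's inequality, it deviates from its mean by more than $W/4$ with probability at most $C\varepsilon^2$.

Let $\Omega_j$ be the event that line $j$ is selected and none of these exceptional events occurs. ∎

### B. The boundary

**Theorem 3.** *Let $f:\mathcal I\to(0,1)$ be continuous and satisfy (10). For every $\varepsilon>0$ there is a connected graph with one radical agent such that, in both the WAL and the UAL setting,*
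$$|\log\tau_c(\beta)-\log f(\beta)|\le\varepsilon\qquad\text{for all }\beta\in\mathcal I.$$
*If $\log f$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, the graph can be chosen with $\log n\le K\Lambda^2$, where $K$ depends only on $\mathcal I$, $\varepsilon$ and $\min f$.*

*Proof.* It suffices to obtain the error $C\varepsilon$ for small $\varepsilon$. Choose $\delta\in(0,\varepsilon]$ such that $\log f$ varies by at most $\varepsilon$ on intervals of length $\delta$. In the Lipschitz case take $\delta=\varepsilon/\Lambda$. Use the above graph with $N=\lceil K_1/\delta^2\rceil$, where $K_1$ is large in terms of $\mathcal I$, $\varepsilon$ and $\min f$. This gives the stated size.

*Thresholds of the gates.* We claim that
$$\sup_tu_{g_\xi}(t)\le\frac1{2+\beta}+\varepsilon\qquad\text{for all }\beta\in\mathcal I,\tag{12}$$
$$u_{g_\xi}(N+2W)\ge\frac1{2+\beta}-C\varepsilon\qquad\text{if }|\beta-\xi|\le N^{-1/2},\tag{13}$$
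$$\sup_tu_{g_\xi}(t)\le C\varepsilon\qquad\text{if }|\beta-\xi|\ge\delta.\tag{14}$$

Every route from a gate crosses a whole line, so $S\ge cN$, and Lemma 5 gives (12).

For the other two, use $u_{g_\xi}(t)=\mathbb E\,r(t-T)$. In case (13), Lemma 7 and (11) give $|T-N|\le W$ with probability at least $1-C\varepsilon$, and the first part of Lemma 6 applies.

In case (14), consecutive $T_j$ are at least $c\varepsilon\delta N$ apart. For large $K_1$ this exceeds $W+W'$, which is at most $C\sqrt N/\varepsilon^3$. So an interval $[t-W',t]$ meets at most one of the windows $[T_j-W/2,T_j+W/2]$, and it contains $T$ with probability at most $C\varepsilon$. The second part of Lemma 6 gives (14).

*Upper bound.* Until some gate is active, the fuse stays inactive, because thresholds are positive by (2). During this period the activity level $(Ga)_{g_\xi}$ is at most $\tilde c_\xi$, where $\tilde c_\xi=J/(D_\xi+\beta)$ in the WAL setting and $\tilde c_\xi=J/(D_\xi+1)$ in the UAL setting. In both cases $|\log(\tilde c_\xi/c_\xi)|\le C\varepsilon$.

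Mobilization therefore requires $\tau\le\tilde c_\xi/(1-u_{g_\xi}(t))$ for some $\xi$ and $t$. If $|\beta-\xi|\ge\delta$, then (14) gives
$$\tau\le e^{C\varepsilon}c_\xi\le e^{C\varepsilon}f(\beta).$$
Otherwise, (12) and the choice of $\delta$ give
$$\tau\le e^{C\varepsilon}c_\xi\kappa(\beta)\le e^{C\varepsilon}f(\beta).$$

*Lower bound.* Let $\tau\le\bar\tau(\beta)$. An agent of degree at most four that is active, or has an active neighbor, is active at the next step and forever after. So the pendants, drains and lines become active, the lines by time $N/2+3$. An agent all of whose neighbors are active has activity level at least $1/(1+\max\{1,\beta\})\ge\bar\tau(\beta)$. In particular, the radical is active from time 2 on.

If one gate is ever active, the whole fuse becomes active, and then so do all the gates. It therefore suffices to activate one gate.

Choose $\xi$ with $|\beta-\xi|\le N^{-1/2}\le\delta$. Unless a gate has been active earlier, $g_\xi$ has activity level $\tilde c_\xi$ at time $N+2W$. By (13), it becomes active whenever $\tau\le e^{-C\varepsilon}f(\beta)$. Such a $\tau$ is at most $\bar\tau(\beta)$ by (10). ∎

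For example, a Weierstrass function, rescaled to satisfy (10), is a uniform limit of boundaries. The size estimate also shows that Theorem 2 is sharp.

**Corollary 1.** *For all large $n$ there is a graph with at most $n$ agents on which the Lipschitz constant of $\tau_c$ over $\mathcal I$ is at least $c\sqrt{\log n}$. On the same graph, at a suitable fixed $\tau$, mobilization and its failure alternate at least $c\sqrt{\log n}$ times as $\beta$ increases through $\mathcal I$.*

*Proof.* Put $\alpha=\log\min_{\mathcal I}\kappa$ and $f_0=\frac12\min_{\mathcal I}\bar\tau$, and let
$$f(\beta)=f_0\exp\big(\alpha\sin^2(\Lambda\beta)\big).\tag{15}$$
This function satisfies (10), $\log f$ is $\Lambda$-Lipschitz, and $\min f=f_0$ for large $\Lambda$. Apply Theorem 3 with $\varepsilon=\alpha/4$ and $\Lambda=\sqrt{(\log n)/K}$. The boundary passes between values at most $f_0e^{\alpha/4}$ and values at least $f_0e^{3\alpha/4}$ at least $c\Lambda$ times. Both claims follow, with $\tau=f_0e^{\alpha/2}$. ∎

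## VI. Height of the cliffs

As $n$ grows, boundaries can become nearly vertical. The height of such a cliff is determined exactly by the next result.

**Theorem 4.** *For every $\beta>0$,*
$$\lim_{\delta\downarrow0}\ \sup_{\mathcal G}\ \sup_{\beta',\beta''\in[\beta-\delta,\beta+\delta]}\frac{\tau_c(\beta')}{\tau_c(\beta'')}=\frac{\beta+2}{\beta+1},$$
*where $\mathcal G$ ranges over all finite connected graphs with one radical agent.*

*Proof.* For the lower bound, apply Theorem 3 to (15) on $[\beta-\delta,\beta+\delta]$, with $\Lambda$ large and $\varepsilon\to0$. The supremum is at least $\kappa(\beta+\delta)$.

For the upper bound, take $\mathcal I=[\beta/2,2\beta]$ and $\delta\le\beta/2$. Fix a small $\varepsilon$, and let $K$ be as in Lemma 5. On graphs with $n<K$, the ratio tends to 1 uniformly as $\delta\to0$, by Theorem 2.

Let $n\ge K$. Every route satisfies
$$1-U_\gamma(t;\beta')\ge\big(\kappa(\beta')^{-1}-\varepsilon\big)\big(1-U_\gamma(t;\beta'')\big)-CK\delta.$$
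Indeed, if $\sum_{k<L}1/d_{x_k}\ge2K/\beta$, then $S\ge K$ throughout $\mathcal I$, and Lemma 5 applies. Otherwise $S\le4K$ throughout $\mathcal I$, and (9) applies.

By (7), the same inequality holds for $u_i(t)$ with $i\ne1$. By Lemma 2 it also holds for $i=1$. From (2) and (3), for small $\delta$,
$$\frac{\tau_c(\beta')}{\tau_c(\beta'')}\le\frac{e^{C\delta}}{\kappa(\beta')^{-1}-\varepsilon-CK\delta}.$$
Let $\delta\to0$, and then $\varepsilon\to0$. ∎

It follows that $\kappa$ in (10) cannot be replaced by any larger continuous function. At $\beta=1$, where the model reduces to that of [8], an arbitrarily small change in self-confidence can raise the critical threshold of a suitable network by almost 50%, and asymptotically by no more.

## VII. Conclusions

For one radical agent, the irregularity observed in [1] has precise limits. On a fixed graph, corners accumulate at only finitely many points, and the boundary has finite length over compact ranges of $\beta$. Across graphs, any continuous shape satisfying (10) can be approximated, so greater self-confidence can help and hinder mobilization in turn as often as desired.

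Such behavior requires very large networks. Producing $k$ swings of a fixed attainable relative height within $\mathcal I$ takes $\exp(\Theta(k^2))$ agents. In an ego network with the radical at its center, the number of such swings is bounded regardless of size.

Several questions remain. Condition (10) is sufficient for approximation, and its factor $\kappa$ is optimal, but a description of all limits of boundaries has not been obtained. It is also not determined which algebraic numbers occur as accumulation points of corners. Finally, with several radicals the lower bound in (2) can fail, and the sharp order of the slope may be different.
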